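# THE OPTIMAL EXPONENTIAL COST OF MINIMIZING CONVEX FUNCTIONS WITH LARGE RELATIVE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilmore and Kelley showed that implicit filtering locates the minimizer $x^*$ of a smooth function $f$ on a box in $R^N$ from values of $f+\phi$. They assume an error bound with constant $c_0$ and, above a noise floor, $|\phi(x)|\le M_\phi\|x-x^*\|^2$ with $M_\phi$ sufficiently small. We give a randomized algorithm that succeeds for every $M_\phi<c_0/2$, and this threshold is sharp. For convex $f$ we need no smoothness, and only the weaker bound $|\phi|\le\theta(f-\min f)$ with $\theta<1$. Let $K=(1+\theta)/(1-\theta)$. Up to factors polynomial in $N$, $K$, and the logarithms of the relative accuracy and the failure probability, the algorithm then uses $K^N$ evaluations. It uses $K^{N/2}$ if $f$ is a convex quadratic with $\nabla f(x^*)=0$. Under the weaker bound, no randomized algorithm has a smaller base in either case. Under the original bound, with $\theta=2M_\phi/c_0$, any base valid for convex $f$ of arbitrary conditioning is at least $K^{1/8}$.

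**Key words.** implicit filtering, approximately convex function, Metropolis algorithm, evaluation complexity

**AMS(MOS) subject classifications.** 65K05, 68Q25, 90C56

## 1. Introduction.

This paper concerns the minimization of a function $f$ over a box $\Omega\subset R^N$ when only $\hat f=f+\phi$ can be evaluated. The perturbation $\phi$ may be discontinuous and may create any number of local minima, but its amplitude decays near the minimizer $x^*$ of $f$. We ask how large the amplitude may be, and how many evaluations a large amplitude costs. We write $f^*=f(x^*)$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal P$ for the projection onto $\Omega$.

Gilmore and Kelley [8] assume that $\nabla f$ has Lipschitz constant $L$ and that, on $\Omega$,

$$\|x-\mathcal P(x-\nabla f(x))\|\ge c_0\|x-x^*\|,\qquad |\phi(x)|\le M_\phi\max(\|x-x^*\|,e_-)^2. \tag{1.1}$$

Their Theorems 3.1 and 4.2 show that, for sufficiently small $M_\phi$, implicit filtering with finest difference step $r$ returns a point with

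$$\|x-x^*\|\le C_*\max(e_-,r). \tag{1.2}$$

Their proof requires $M_\phi=O(c_0/\sqrt N)$. With the worst case difference error for a Lipschitz gradient, it requires $M_\phi=O(c_0^2/(LN))$ and gives $C_*$ of order at least $L\sqrt N/c_0$.

We obtain (1.2), with any prescribed probability less than one, whenever $\theta=2M_\phi/c_0<1$. For convex $f$ we replace (1.1) by its consequence

$$|\phi(x)|\le\theta\max(f(x)-f^*,\eta_-), \tag{1.3}$$

where $\eta_-\ge0$ is a noise floor. Set $K=(1+\theta)/(1-\theta)$. We say that an algorithm has *base* $\lambda$ if it needs $\lambda^N$ evaluations, up to a factor polynomial in $N$, $\lambda$, and the logarithms of the relative accuracy and the failure probability. Our results are these.

- Under (1.3) the optimal base is exactly $K$ for convex functions. It is exactly $\sqrt K$ for convex quadratics with $\nabla f(x^*)=0$ (Theorems 3.2 and 4.2).
- Under (1.1) with convex $f$, we obtain (1.2) with base $K$ and $C_*=\sqrt K$. Neither depends on $L$ or $N$. No base independent of $L$ is smaller than $\frac12\sqrt{K+3}\ge K^{1/8}$ (Corollary 4.3 and Theorem 3.3).
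- Under (1.1) alone, with $L\ge c_0$, we obtain $C_*^2=(L+2M_\phi)/(c_0-2M_\phi)$. The base is $C_*$ if $\nabla f(x^*)=0$ and $C_*+2$ otherwise (Corollary 4.3).

The rest of this section reviews other approaches and outlines ours. The algorithm is given in § 2. In § 3 we define the problem class and prove the lower bounds. The upper bounds are proved in § 4 and § 5.

Difference methods have been analyzed further for noise that decays faster than quadratically [5] and for uniformly bounded noise [4], [13]. They are much cheaper than our method when they apply. At polynomial cost they cannot cover a fixed $\theta$ in high dimension, as § 3 shows.

Another approach is to search a refined grid. The optimistic methods of Munos [12] converge linearly for functions between two spherical paraboloids. For that class, with ratio $\kappa$ between the paraboloids, Bazarova, Beznosikov, and Gasnikov [2] use on the order of $(4N\kappa)^{N/2}$ evaluations to halve the error. They ask about arbitrary quadratics and other comparison functions. Grid methods allow large perturbations, and our third result is of the same kind. Their disadvantage is that the condition number of $f$ is raised to the power $N/2$, which our first two results avoid.

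The closest work uses simulated annealing. Belloni, Liang, Narayanan, and Rakhlin [3] minimize a convex function to accuracy $\epsilon$ under errors of order $\epsilon/N$, and also consider errors that decrease near the minimizer. Mangoubi and Vishnoi [11] treat essentially the model (1.3) for sufficiently small $\theta$, in time that is polynomial when $\theta$ is of order $1/N$. Lower bounds for erroneous oracles appear in [13], [15], and [16]. For uniformly bounded errors, [13] and [15] locate the limit of polynomial cost up to logarithmic factors. To our knowledge, none of these papers covers all $\theta<1$ or determines the base.

We run a Metropolis walk on a lattice, as in [1], with a power of the objective as the weight. Power weights and logarithms of the objective have been used in [17] and [10]. The power $-(N+1)$ compensates for the volume lost in contracting toward $x^*$. We bound a hitting time by means of a flow, in the spirit of [18], and treat the perturbation by the comparison argument of [9], so that its effect is paid only once. The walk needs a well scaled Lipschitz problem. We produce one with a radial transformation, as in [14], and with rank one rescalings, as in [7]. What is new is that this combination attains the optimal base, together with the examples that prove it optimal.

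## 2. Specification of the Algorithm.

We scale the box to $\Omega=[-1,1]^N$ and set $n=N+1$. The inputs are an exponent $p\in[1,2]$, a distortion $\lambda\ge1$, a lower bound $\gamma_0$ for $f^*$, a size estimate $H$, an accuracy $\epsilon\in(0,H]$, and a failure probability $\delta\in(0,1)$.

We work in the convex cone $Q=\{(t,tx)\mid t>0,\ x\in\Omega\}\subset R^n$ and write its points as $z=(z^0,z^0x(z))$. For real $\gamma$ let

$$\hat F_\gamma(z)=z^0\max\bigl(\hat f(x(z))-\gamma,\,0\bigr)^{1/p}\quad(z\in Q),\qquad \hat F_\gamma(z)=\infty\quad(z\notin Q).$$

A value of $\hat F_\gamma$ costs at most one evaluation of $\hat f$, at a feasible point. The parameters are

$$\omega=\frac nN,\qquad \sigma=\frac1{10n^2\lambda},\qquad h=\frac1{\lceil 2^{15}n^7\lambda^4\rceil},$$

$$J=\Bigl\lceil 3h^{-2}\log\frac{H}{h\epsilon}\Bigr\rceil,\qquad m=\Bigl\lceil 2^{13}N^2h^{-2}\lambda^n\log\frac{J}{h^{2n}\delta}\Bigr\rceil .$$

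The state $(a,T,\gamma)$ consists of an ellipsoid $\{a+Tv\mid\|v\|\le1\}\subset R^n$ and an estimate $\gamma$ of $f^*$. The first routine examines a direction $y$ at a sequence of scales.

ALGORITHM 2.1. *Algorithm* `scan`$(y,a,T,\gamma)$

1. Set $s=\sigma$.
2. If $\hat F_\gamma(a+Ty/s)\le n\lambda$ or $s>2\lambda\sqrt n$, return $\hat G(y)=s$.
3. Replace $s$ by $\omega s$ and go to step 2.

The second routine looks for a direction that passes the test at the smallest scale. It obtains values of $\hat G$ from `scan`.

ALGORITHM 2.2. *Algorithm* `walk`$(a,T,\gamma)$

1. For each of the $2n$ facets of $[-1,1]^n$, let $X$ be the set of its points in $h\mathbb Z^n$. Start with $y$ at the center of the facet and repeat the following step $m$ times.
   - With probability $1/2$, do nothing. Otherwise choose $y'$ uniformly from the $2N$ points $y\pm he_i$ in the hyperplane of the facet. If $y'\in X$, move to $y'$ with probability $\min\{1,(\hat G(y)/\hat G(y'))^n\}$.
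2. As soon as the current point has $\hat G(y)=\sigma$, stop, report success, and return $u=y/\|y\|$. If this never happens, report failure.

A success lets us enlarge the ellipsoid. A failure indicates that $\gamma$ is too low.

ALGORITHM 2.3. *Algorithm* `rescale`$(\hat f,p,\lambda,\gamma_0,H,\epsilon,\delta)$

1. Set $a=(1/(2H),0)$, $T=I/(4H)$, and $\gamma=\gamma_0$. Evaluate $\hat f(0)$.
2. While $a\in Q$ and $a^0<1/\epsilon$, but at most $J$ times, call `walk`$(a,T,\gamma)$.
   - If it returns $u$, replace $a$ and $T$ by
   $$a_+=\tfrac n{n+1}\bigl((1+10\sigma)a+5Tu\bigr),\qquad T_+=\tfrac n{n+1}T(I+5uu^T).$$
   - If it fails, add $(h/a^0)^p$ to $\gamma$.
3. If $a\in Q$, evaluate $\hat f(x(a))$. Return the evaluated point with the least value of $\hat f$.

The constants were chosen to shorten the proofs. The polynomial factor in the cost has high degree, and we make no claim of practical efficiency.

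## 3. Admissible Perturbations: Examples and Lower Bounds.

Our hypothesis compares $\hat f$ with a power of an unknown convex function. It is invariant under affine changes of variables.

ASSUMPTION 3.1. *There are $p\in[1,2]$, $\lambda\ge1$, $\epsilon_-\ge0$, a number $f^*$, and a convex function $F:\Omega\to[0,\infty)$ that vanishes at some $x^*\in\Omega$, such that*

$$\begin{aligned}\hat f(x)-f^*&\le\lambda^p\max(F(x),\epsilon_-)^p&&\text{for all }x\in\Omega,\\ \hat f(x)-f^*&\ge F(x)^p&&\text{whenever }F(x)>\epsilon_-.\end{aligned}\tag{3.1}$$

If $f$ is convex and (1.3) holds with $\theta<1$, then Assumption 3.1 holds with $p=1$ and

$$F^p=(1-\theta)(f-f^*),\qquad \lambda^p=K,\qquad \epsilon_-^p=(1-\theta)\eta_-. \tag{3.2}$$

If $f$ is also quadratic and $\nabla f(x^*)=0$, we may take $p=2$ in (3.2), because $F$ is then a seminorm of $x-x^*$. Conversely, if $F^p\le\hat f\le\lambda^pF^p$, then (1.3) holds for $f=\frac12(1+\lambda^p)F^p$, with $\eta_-=0$ and $K=\lambda^p$.

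For example, the conditions of [8] are verified there for $x^2(1+\theta\cos 80x)$ when $\theta\le1/20$. Assumption 3.1 covers every $\theta<1$. The next lemma makes the general connection. That an error bound implies quadratic growth is known (see [6]). We give the argument because the constant matters.

LEMMA 3.1. *Let $\nabla f$ have Lipschitz constant $L\ge c_0$, and let (1.1) hold with $\theta=2M_\phi/c_0<1$. Set $\alpha=c_0/2-M_\phi$. Then*

$$\hat f(x)-f^*\ge\alpha\|x-x^*\|^2\quad\text{whenever }\|x-x^*\|>e_-. \tag{3.3}$$

*Moreover, Assumption 3.1 holds, with $F^p\le f-f^*$ and $\epsilon_-^p=\alpha e_-^2$, in each of these cases:*

*(a) $f$ is convex, $p=1$, and $\lambda=K$;*

*(b) $f$ is a convex quadratic, $\nabla f(x^*)=0$, $p=2$, and $\lambda=\sqrt K$;*

*(c) $\nabla f(x^*)=0$, $p=2$, and $\lambda^2=(L+2M_\phi)/(c_0-2M_\phi)$.*

*Proof.* Let $0<c<c_0$, and let $x$ minimize $f-\frac c2\|\cdot-x^*\|^2$ over $\Omega$. Then $x=\mathcal P(x-\nabla f(x)+c(x-x^*))$. Since $\mathcal P$ is nonexpansive,

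$$c_0\|x-x^*\|\le\|x-\mathcal P(x-\nabla f(x))\|\le c\|x-x^*\|,$$

so $x=x^*$. Letting $c\to c_0$ gives $f-f^*\ge\frac{c_0}2\|\cdot-x^*\|^2$ on $\Omega$. This implies (3.3), and it implies (1.3) with $\eta_-=c_0e_-^2/2$. Cases (a) and (b) follow from (3.2). For (c), take $F(x)=\sqrt\alpha\,\|x-x^*\|$ and use $f(x)-f^*\le\frac L2\|x-x^*\|^2$. $\square$

The condition $M_\phi<c_0/2$ cannot be relaxed. For $c_0\le1$ and any $x^*\in\Omega$, the pair $f=\frac{c_0}2\|x-x^*\|^2$, $\phi=-f$ satisfies (1.1) with $M_\phi=c_0/2$ and $e_-=0$. Here $\hat f\equiv0$ carries no information about $x^*$.

We turn to lower bounds on the cost. Algorithms may be adaptive and randomized, and the returned point counts as an evaluation. We hide a random direction, following [13], [15], and [16].

Let $N\ge2$ and $\nu\ge1$. For a unit vector $u$, write $y_\perp=y-(y\cdot u)u$, and say that $y$ *exposes* $u$ if $\|y_\perp\|<\|y\|/\nu$. If $u$ is uniform on the sphere, a fixed $y$ exposes it with probability at most $\nu^{1-N}$. Indeed, the angle $\beta\in[0,\pi/2]$ between $u$ and a fixed line has density proportional to $\sin^{N-2}\beta$, and the substitution $\sin\beta=\nu^{-1}\sin\beta'$ has $d\beta\le\nu^{-1}d\beta'$.

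Now suppose that $\hat f$ agrees, at all nonexposing points, with a function independent of $u$. Fix the random choices of an algorithm and run it on that function. The true run is identical up to the first exposing point. Hence

$$\Pr\{\text{one of the first }B\text{ evaluations exposes }u\}\le B\nu^{1-N}. \tag{3.4}$$

THEOREM 3.2. *Let $\Omega=[-1,1]^N$, $p\in[1,2]$, and $\lambda^{N-1}\ge6$, and let $k\ge1$ be an integer. Suppose that an algorithm makes at most $B$ evaluations. Suppose also that it finds a point with $F\le(6N\lambda)^{-6k}$, with probability greater than $1/2$, whenever $F\le1$ is convex with minimum $0$ and $F^p\le\hat f\le\lambda^pF^p$. Then*

$$B>\frac k2\Bigl\lfloor\frac{\lambda^{N-1}}6\Bigr\rfloor .$$

*For $k=1$ this remains true if $F^2$ is restricted to quadratics with an interior minimizer and condition number $16N^2\lambda^2$.*

*Proof.* Set

$$\mu=\frac1{4N\lambda},\qquad \nu=\frac{\lambda}{1+1/N},\qquad q=\frac{\mu^2}2,\qquad B_0=\Bigl\lfloor\frac{\lambda^{N-1}}6\Bigr\rfloor .$$

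Then $\nu>1$, $B_0\nu^{1-N}\le e/6<1/2$, and $q\ge(6N\lambda)^{-2}$. Define

$$E_u(y)=\sqrt{\mu^2(1-y\cdot u)^2+\|y_\perp\|^2},\qquad t(y)=\sqrt{\mu^2+\|y\|^2}.$$

Thus $E_u(y)$ is an ellipsoidal norm of $y-u$, and $E_u(y)\le\|y-u\|$. It differs from $(\mu^2+\|y_\perp\|^2)^{1/2}$ by at most $\mu\|y\|\le\mu t(y)$. Since $t\ge\mu$ and $1/\nu-2\mu\ge(1+\mu)/\lambda$, we obtain

$$\begin{aligned}E_u(y)&\le(1+\mu)t(y)&&\text{for all }y,\\ \lambda(E_u(y)-\mu^2)&\ge(1+\mu)t(y)&&\text{if }y\text{ does not expose }u.\end{aligned}\tag{3.5}$$

We treat quadratics first. Let $F(x)=q^2E_u(2x)$, with $u$ uniform. Let $\hat f^{1/p}$ equal $(1+\mu)q^2t(2x)$ at nonexposing points and $F$ elsewhere. By (3.5), $F\le1$ on $\Omega$ and $F\le\hat f^{1/p}\le\lambda F$. At nonexposing points, $F\ge q^2\mu/\lambda>q^3\ge(6N\lambda)^{-6}$. Hence (3.4) gives $B>B_0$.

For general $k$ we nest this construction. Let $u_0,u_1,\dots$ be independent and uniform, and set

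$$r_j=\tfrac12q^j,\quad A_j=q^{2j+2},\quad x_0=0,\quad x_{j+1}=x_j+r_ju_j,\quad y_j=\frac{x-x_j}{r_j},$$

$$F_j(x)=A_j\bigl(E_{u_j}(y_j)-\mu^2\bigr),\qquad F=\max\bigl(0,\sup_jF_j\bigr).$$

The point $x^*=\lim x_j$ lies in $\Omega$ and has $\|x^*-x_{j+1}\|\le2qr_j=\mu^2r_j$. Therefore $F(x^*)=0$. For $i>j$,

$$F_i(x)\le\frac{A_i}{r_i}\|x-x_{i+1}\|\le qA_j(\|y_j\|+2)\le\frac{3q}{\mu}A_jt(y_j)\le A_jt(y_j).$$

With (3.5), this gives $\sup_{i\ge j}F_i\le(1+\mu)A_jt(y_j)$. In particular, $F$ is convex and $F\le1$ on $\Omega$.

Let $j(x)$ be the least $j$ for which $y_j$ does not expose $u_j$. With $j=j(x)$, define

$$\hat f(x)^{1/p}=\max\{F_0(x),\dots,F_{j-1}(x),\,(1+\mu)A_jt(y_j)\}. \tag{3.6}$$

If there is no such $j$, let $j(x)=\infty$ and $\hat f(x)=F(x)^p$. The last estimate and (3.5) give $F\le\hat f^{1/p}\le\lambda F$. If $j(x)<k$, then $F(x)\ge A_{k-1}\mu/\lambda>q^{2k+1}\ge(6N\lambda)^{-6k}$. So success requires an evaluation with $j(x)\ge k$.

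Let $\tau_j$ be the index of the first evaluation with $j(x)\ge j$, or $\infty$ if there is none. Condition on $u_0,\dots,u_{j-1}$ and on the random choices of the algorithm. This determines $\tau_j$. It also determines the run in which every point with $j(x)\ge j$ is answered by (3.6) with index $j$. The true run follows this one until time $\tau_{j+1}$. If $\tau_{j+1}<\tau_j+B_0$, then one of $B_0$ fixed vectors exposes $u_j$, which has conditional probability less than $1/2$.

The number of $j<k$ with $\tau_{j+1}\ge\tau_j+B_0$ therefore dominates a binomial variable with parameters $k$ and $1/2$. Hence $\tau_k>kB_0/2$ with probability at least $1/2$, and the bound follows. $\square$

These examples use the full freedom of (1.3). Under the narrower condition (1.1) we prove a weaker bound by adapting a construction from [15] and [13].

THEOREM 3.3. *Let $N\ge2$, $\Omega=[-1,1]^N$, $0<\theta<1$, and $1<\nu<\frac12\sqrt{K+3}$. There is a family of problems satisfying (1.1), with strongly convex $f$, $e_-=0$, and common constants $L,c_0,M_\phi$ such that $2M_\phi/c_0\le\theta$, with the following property. Any algorithm that attains $\|x-x^*\|<1/\nu$ with probability greater than $1/2$ on each member needs more than $\nu^{N-1}/2$ evaluations. On $\Omega$ the members satisfy $0\le f\le C(\theta,\nu)Nc_0$.*

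*Proof.* Let $\tau=(1-\nu^{-2})^{1/2}$ and $W(y)=\|y-u\|^2$. The nonexposing points are those with $|y\cdot u|\le\tau\|y\|$, and they have $W\ge\nu^{-2}$. The condition on $\nu$ says that $2\tau^2/(1+\tau^2)<\theta$. Choose $r_0\in(\tau,1)$ with $\theta_1=2\tau r_0/(1+r_0^2)<\theta$.

Let $\psi$ be affine with $\psi(\tau)=-2$ and $\psi(r_0)=\tau r_0$. It is increasing, and $\psi(r)\ge\tau r$ for $r\ge r_0$. Define

$$S_u(y)=\max\{y\cdot v\mid\|v\|\le1,\ |v\cdot u|\le\tau\},$$

$$g_u(y)=\max\{-y\cdot u,\ \psi(S_u(y))\},\qquad f_u(y)=\|y\|^2+1+2g_u(y).$$

The function $g_u$ is convex and Lipschitz. Since $S_u(u)=\tau$, we have $f_u=W$ near $u$. At nonexposing points, $S_u(y)=\|y\|$.

Let $y$ and $y'$ be nonexposing points of the same norm $r$, and put $s=y\cdot u$ and $s'=y'\cdot u$. If $r\ge r_0$, then $f_u(y)=f_u(y')$. If $r<r_0$, then $2\tau r\le\theta_1(1+r^2)$, and so

$$f_u(y)-f_u(y')\le2|s-s'|\le4\tau r-2|s+s'|\le\theta_1\bigl(W(y)+W(y')\bigr).$$

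Let $t(r)$ be the maximum of $f_u-\theta_1W$ over the nonexposing points of norm $r$. By symmetry it does not depend on $u$. We have shown that $|t(\|y\|)-f_u(y)|\le\theta_1W(y)$ at nonexposing points.

Fix $\theta_2\in(\theta_1,\theta)$, and replace $g_u$ by its convolution with a smooth radial probability kernel of small support. The new $f_u$ is $2$-strongly convex, equals $W$ near $u$, and has a gradient with some Lipschitz constant $L_1$. Because $W\ge\nu^{-2}$ at nonexposing points, the last estimate persists with $\theta_2$ in place of $\theta_1$.

For $\kappa>0$ let $f=\kappa f_u$, so that $x^*=u$. Let $\hat f(y)=\kappa t(\|y\|)$ at nonexposing points and $\hat f=f$ elsewhere. The second part of (1.1) holds with $M_\phi=\kappa\theta_2$. For the first part, let $d=x-u$ and $R=x-\mathcal P(x-\nabla f(x))$. The projection inequality $(R-\nabla f(x))\cdot(R-d)\le0$ gives

$$2\kappa\|d\|^2\le\nabla f(x)\cdot d\le(1+\kappa L_1)\|R\|\,\|d\|.$$

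We may thus take $c_0=2\kappa/(1+\kappa L_1)$, and $2M_\phi/c_0\le\theta$ for small $\kappa$. The bound on $f$ holds because the Lipschitz constant of $g_u$ depends only on $\theta$ and $\nu$. Success requires an exposing point, so (3.4) completes the proof. $\square$

## 4. Convergence Results.

We first state a technical result about `walk`, which is proved in § 5, and then derive the main theorem from it. For the technical result we assume that there is no noise floor:

$$F^p\le\hat f-f^*\le\lambda^pF^p\quad\text{on all of }\Omega. \tag{4.1}$$

For $\gamma\le f^*$ let

$$F_\gamma(z)=z^0\bigl(F(x(z))^p+f^*-\gamma\bigr)^{1/p}\quad(z\in Q),\qquad F_\gamma(z)=\infty\quad(z\notin Q).$$

This is the perspective of a convex function. It is therefore convex, positively homogeneous, and subadditive on $Q$. By (4.1),

$$F_\gamma\le\hat F_\gamma\le\lambda F_\gamma. \tag{4.2}$$

Call a state $(a,T,\gamma)$ *valid* if $T$ is nonsingular, $\gamma\le f^*$, and $F_\gamma(a+Tv)\le1$ for all $\|v\|\le1$.

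THEOREM 4.1. *Let Assumption 3.1 and (4.1) hold, and let `walk` be called in a valid state.*

1. *If it returns $u$, then $F_\gamma(a+tTu)\le n\lambda$ for $0\le t\le1/\sigma$.*
2. *If $f^*-\gamma\le(h/a^0)^p$, it succeeds with probability at least $1-\delta/J$.*

THEOREM 4.2. *Let $\ell=\log(3H/\epsilon)$. There is an absolute constant $C$ such that, for any $\hat f$, Algorithm `rescale` makes at most*

$$(2N\lambda)^C\,\lambda^N\,\ell\,\log(2\ell/\delta) \tag{4.3}$$

*evaluations, all in $\Omega$. Suppose that Assumption 3.1 holds, that $\gamma_0\le f^*$, and that $f^*+F^p\le\gamma_0+H^p$ on $\Omega$. Then, with probability at least $1-\delta$, the returned point satisfies*

$$\hat f(x)-f^*\le\lambda^p\max(\epsilon_-,\epsilon)^p,\qquad F(x)\le\lambda\max(\epsilon_-,\epsilon). \tag{4.4}$$

*Proof.* There are at most $2nJ(m+1)$ calls to `scan`, and each uses $O(N\log(n\lambda))$ evaluations. This gives (4.3).

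Assume (4.1) for the moment. The initial state is valid, because the points of its ellipsoid have $|z^i|\le1/(4H)\le z^0\le1/H$ for $i\ge1$, and $F_{\gamma_0}(z)\le Hz^0$ on $Q$.

Suppose that `walk` returns $u$ in a valid state. For $\|v\|\le1$,

$$\tfrac{n+1}n(a_++T_+v)=(a+Tv)+10\sigma(a+tTu),\qquad t=\frac{1+u\cdot v}{2\sigma}\in[0,1/\sigma].$$

By subadditivity and Theorem 4.1, the value of $F_\gamma$ at this point is at most $1+10\sigma n\lambda=(n+1)/n$. The new state is therefore valid. Also,

$$\det T_+=6\bigl(\tfrac n{n+1}\bigr)^n\det T\ge2\det T. \tag{4.5}$$

Next suppose that `walk` fails in a valid state, and write $\Delta=f^*-\gamma$. If $\Delta>(h/a^0)^p$, the new $\gamma$ is below $f^*$ and $F_\gamma$ decreases, so the new state is valid. By Theorem 4.1, the probability that some call fails in a valid state with $\Delta\le(h/a^0)^p$ is at most $\delta$. We exclude that event, so that all states are valid.

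We now count the calls. Each begins with $a^0<1/\epsilon$. The ellipsoid lies in $Q$ and is symmetric about $a$, so its coordinates are bounded by $2a^0$ in absolute value. Every row of $T$ thus has norm at most $2/\epsilon$, and Hadamard's inequality gives $\det T\le(2/\epsilon)^n$. By (4.5), there are at most $1+n\log_2(8H/\epsilon)$ successes.

Since $F_\gamma(a)\le1$, we have $\Delta\le(a^0)^{-p}$. Each failure therefore multiplies $\Delta$ by at most $1-h^p\le1-h^2$. Initially $\Delta\le H^p$, and a failure requires $\Delta>(h\epsilon)^p$. So there are at most $1+2h^{-2}\log(H/(h\epsilon))$ failures.

The two counts sum to less than $J$. Hence the loop ends with $a^0\ge1/\epsilon$, and step 3 evaluates a point with $F(x(a))\le\epsilon$.

In the general case, replace $\hat f$ by $f^*+F^p$ on the set $\{F\le\epsilon_-\}$. The modified function satisfies (4.1). With the same random choices, the runs on the two functions agree up to the first evaluation in that set. So, with probability at least $1-\delta$, the true run evaluates a point with $F\le\max(\epsilon_-,\epsilon)$. The returned point has no larger value of $\hat f$, and (4.4) follows from (3.1). $\square$

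Theorems 3.2 and 4.2 show that $\lambda$ is the optimal base under Assumption 3.1. By (3.2) and its converse, the optimal bases under (1.3) are $K$ and $\sqrt K$, as stated in § 1. Both bounds are polynomial in $N$ when $\theta=O((\log N)/N)$. We now return to the setting of [8].

COROLLARY 4.3. *Let the hypotheses of Lemma 3.1 hold, let $\gamma_0\le f\le\gamma_0+V$ on $\Omega$, and let $0<r\le\sqrt{V/\alpha}$. In each of the cases (a), (b), and (c), run `rescale` with the corresponding $p$ and $\lambda$, with $H^p=V$, and with $\epsilon^p=\alpha r^2$. Its cost is bounded by (4.3), and with probability at least $1-\delta$ it returns $x$ with*

$$\|x-x^*\|\le\lambda^{p/2}\max(e_-,r). \tag{4.6}$$

*In (b) and (c), the condition $\nabla f(x^*)=0$ may be dropped if the algorithm is run on every face of $\Omega$. The factor $\lambda^N$ in (4.3) then becomes $(\lambda+2)^N$.*

*Proof.* Theorem 4.2 gives $\hat f(x)-f^*\le\lambda^p\alpha\max(e_-,r)^2$, and (3.3) turns this into (4.6).

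For the last assertion, evaluate $\hat f$ at the vertices, run `rescale` on each face of positive dimension, including $\Omega$, and return the best point found. One face contains $x^*$ in its relative interior. The gradient of $f$ along that face vanishes at $x^*$, so the proof of Lemma 3.1 verifies Assumption 3.1 there. That face yields a point with the same bound on $\hat f$; for a vertex the bound is immediate from (1.1). Since (3.3) holds on all of $\Omega$, (4.6) follows. There are $\binom Nj2^{N-j}$ faces of dimension $j$, and $\sum_j\binom Nj2^{N-j}\lambda^j=(\lambda+2)^N$. $\square$

For convex $f$ under (1.1), the best base independent of $L$ lies between $\frac12\sqrt{K+3}$ and $K$. We have not determined its exact value.

## 5. Proof of Theorem 4.1.

In this section the hypotheses of Theorem 4.1 are in force. The set

$$\mathcal B=\{y\in R^n\mid F_\gamma(a+Ty)\le n\lambda\}$$

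is convex and contains the unit ball. Its gauge $G(y)=\inf\{s>0\mid y/s\in\mathcal B\}$ is sublinear and satisfies $0\le G(y)\le\|y\|$. In particular, $G$ is convex with Lipschitz constant $1$. The first lemma shows that `scan` approximates it.

LEMMA 5.1. *Let $\|y\|_\infty=1$. Then $y/\hat G(y)\in\mathcal B$ and*

$$\max(\sigma,G(y))\le\hat G(y)\le\max(\sigma,\omega^2\lambda G(y)).$$

*Proof.* Say that a scale $s$ passes if $\hat F_\gamma(a+Ty/s)\le n\lambda$. In that case $y/s\in\mathcal B$ by (4.2), so $G(y)\le s$.

If $s>\omega\lambda G(y)$, then $\omega\lambda y/s\in\mathcal B$. By convexity,

$$F_\gamma(a+Ty/s)\le F_\gamma(a)+\frac{n\lambda}{\omega\lambda}\le1+N=n,$$

and $s$ passes by (4.2). Since $\omega\le2$ and $G(y)\le\sqrt n$, every $s>2\lambda\sqrt n$ passes. Thus `scan` returns the first scale that passes. If that scale exceeds $\sigma$, its predecessor $\hat G(y)/\omega$ did not pass, and so is at most $\omega\lambda G(y)$. $\square$

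Part 1 of the theorem follows. On success we have $y/\sigma\in\mathcal B$ with $\|y\|\ge1$, and $\mathcal B$ is convex and contains $0$. From now on we assume that $\Delta=f^*-\gamma\le(h/a^0)^p$.

LEMMA 5.2. *There is $y^*$ with $\|y^*\|_\infty=1$ and $G(y^*)\le\sqrt n\,h$.*

*Proof.* Let $z^*=(1,x^*)$ and $y=T^{-1}z^*$. For $s>\Delta^{1/p}$, subadditivity gives

$$F_\gamma(a+z^*/s)\le1+\Delta^{1/p}/s\le2\le n\lambda .$$

Hence $G(y)\le\Delta^{1/p}\le h/a^0$. The point $a-z^*/\|y\|$ belongs to the ellipsoid, and hence to $Q$, so $\|y\|>1/a^0$. Since $\|y\|_\infty\ge\|y\|/\sqrt n$, we may take $y^*=y/\|y\|_\infty$. $\square$

Fix a facet containing $y^*$. Let $X$ be its set of lattice points, and let $\bar y\in X$ be a point nearest to $y^*$. Then $G(\bar y)\le\frac32\sqrt n\,h$. The walk on $X$ succeeds when it is outside

$$U=\{y\in X\mid\hat G(y)>\sigma\}.$$

Set $\rho=\sigma/(4\lambda)=1/(40n^2\lambda^2)$. Lemma 5.1 and the choice of $h$ give

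$$\rho<G\le\hat G\le\omega^2\lambda G\ \text{ on }U,\qquad n^3h/\rho^2\le1/16. \tag{5.1}$$

The *neighbors* of $y$ are the $2N$ points $y\pm he_i$ in the hyperplane of the facet, whether or not they lie in $X$. The weight $w=G^{-n}$ is finite on $U$ and at the neighbors of its points. For neighbors $y$ and $y'$ put

$$b(y,y')=\frac{\|y-\bar y\|^2-\|y'-\bar y\|^2}{2h^2},$$

and write $y\to y'$ if $b(y,y')>0$. With $d=y-\bar y$ we have

$$b(y,y\pm he_i)=\mp d^i/h-1/2. \tag{5.2}$$

This is never zero, since $d^i/h$ is an integer. If $y\in X$ and $y\to y'$, then $y'\in X$ and $b(y,y')\le2/h$. Each $y$ has at most $N$ such neighbors.

We send a flow of size $b(y,y')w(y)$ along each edge $y\to y'$. The next lemma says that every point of $U$ is a source.

LEMMA 5.3. *For $y\in U$,*

$$D(y):=\sum_{y\to y'}b(y,y')w(y)-\sum_{y'\to y}b(y',y)w(y')\ \ge\ \tfrac12w(y).$$

*Proof.* By (5.2), the sum of $b(y,y')$ over all neighbors is $-N$. Since $b$ is antisymmetric,

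$$D(y)=-Nw(y)+\sum_{y'\to y}b(y',y)\bigl(w(y)-w(y')\bigr). \tag{5.3}$$

Let $g$ be a subgradient of $G$ at $y$, so that $\|g\|\le1$. For a neighbor $y'$ put $t=g\cdot(y'-y)/G(y)$. Then $G(y')\ge(1+t)G(y)$ and $|t|\le h/\rho$. By (5.1), $(n+2)|t|\le1/4$, and Taylor's theorem gives $(1+t)^{-n}\le1-nt+n^2t^2$. Therefore

$$w(y)-w(y')\ge w(y)\Bigl(n\,\frac{g\cdot(y'-y)}{G(y)}-\frac{n^2h^2}{\rho^2}\Bigr). \tag{5.4}$$

Consider a coordinate $i$ of the facet. If $d^i\ne0$, there is one incoming edge in that coordinate. It comes from $y+h\,\mathrm{sgn}(d^i)e_i$ and has $b=|d^i|/h+1/2$. If $d^i=0$, there are two, from opposite sides, each with $b=1/2$. Hence

$$\sum_{y'\to y}b(y',y)\le\frac{3N}h,\qquad\Bigl\|\sum_{y'\to y}b(y',y)(y'-y)-d\Bigr\|\le\tfrac12\sqrt n\,h .$$

Convexity also gives $g\cdot d\ge G(y)-G(\bar y)\ge G(y)-\frac32\sqrt n\,h$. Combining these estimates with (5.3), (5.4), and (5.1),

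$$\frac{D(y)}{w(y)}\ge-N+n\Bigl(1-\frac{2\sqrt n\,h}\rho\Bigr)-\frac{3n^3h}{\rho^2}\ge1-\frac{5n^3h}{\rho^2}\ge\frac12.\qquad\square$$

LEMMA 5.4. *If $\psi:X\to R$ vanishes outside $U$, then*

$$\sum_{y\in U}w(y)\psi(y)^2\le\frac{64N}{h^2}\sum_{y\in U}\sum_{y\to y'}w(y)\bigl(\psi(y)-\psi(y')\bigr)^2 .$$

*Proof.* Call the sum on the left $S$ and the double sum $E$. Multiply the inequality of Lemma 5.3 by $\psi(y)^2$ and sum over $U$. Omitting the flow that enters from points outside $U$ only increases the sum of the $D(y)\psi(y)^2$. Thus

$$\tfrac12S\le\sum_{y\in U}\sum_{y\to y'}b(y,y')w(y)\bigl(\psi(y)^2-\psi(y')^2\bigr).$$

Now use $b\le2/h$ and $s^2-t^2\le2|s|\,|s-t|$. Since at most $N$ edges leave each point, the Cauchy–Schwarz inequality gives $S/2\le(4/h)\sqrt{NSE}$. This is the claim. $\square$

We can now prove part 2. The walk on $X$ is reversible for the weight $\hat w=\hat G^{-n}$, with edge conductances

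$$c(y,y')=\frac{\min(\hat w(y),\hat w(y'))}{4N}.$$

Let $y\in U$, and let $y'\in X$ be a neighbor. By Lemma 5.1 and (5.1), both $\hat G(y)$ and $\hat G(y')$ are at most $\omega^2\lambda(1+h/\rho)G(y)$. Since $\omega^n\le4$ and $(1+h/\rho)^n\le2$,

$$c(y,y')\ge\frac{w(y)}{128N\lambda^n},\qquad \hat w(y)\le w(y). \tag{5.5}$$

This is the only place where the factor $\lambda^n$ is lost.

Let $\Pi$ be the transition matrix restricted to $U$. It is self-adjoint on $\ell^2(U,\hat w)$. It is positive semidefinite because the walk stays in place with probability at least $1/2$. For $\psi$ vanishing outside $U$, Lemma 5.4 and (5.5) give

$$\langle\psi,(I-\Pi)\psi\rangle_{\hat w}=\sum_{\text{edges of }X}c(y,y')\bigl(\psi(y)-\psi(y')\bigr)^2\ge\kappa\|\psi\|_{\hat w}^2,\qquad\kappa=\frac{h^2}{2^{13}N^2\lambda^n}.$$

Thus $\|\Pi\|\le1-\kappa$.

If the starting point $y_0$ is outside $U$, the walk succeeds at once. Otherwise, the probability that it stays in $U$ for $m$ steps is

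$$(\Pi^m\mathbf 1)(y_0)\le e^{-\kappa m}\Bigl(\sum_{y\in U}\frac{\hat w(y)}{\hat w(y_0)}\Bigr)^{1/2}.$$

The set $X$ has at most $(3/h)^N$ points, and $\sigma\le\hat G\le4\lambda\sqrt n$ on it. The sum is therefore at most $(3/h)^N(\sqrt n/\rho)^n\le h^{-4n}$. The probability of failure is at most $h^{-2n}e^{-\kappa m}$, which is at most $\delta/J$ by the choice of $m$. This proves Theorem 4.1. $\square$
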